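# SHARP WORST-CASE BUDGETS FOR SECURITY-CONSTRAINED SELECTION FROM LARGE PROMPT POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the leading term of the smallest budget that supports the identification guarantee of Guaranteed-Floor Constrained Successive Rejects (GF-CSR). That guarantee applies whenever the gaps exceed the Hoeffding radii of $u$ clean and $q$ attacked observations. GF-CSR spends about $(u+q)K\ln K$ pulls on $K$ prompts to deliver it. We assume bounded independent rewards, fixed numbers of objectives and attacks, large $u$ and $q$, and $K\gg\ln(u+q)$. The optimal budget is then asymptotically $K\max\{u,\,q+3u/4\}/4$. If every pull revealed all objectives, it would be $K\max\{u,q\}/4$. In this worst-case sense, partial observation costs a factor of at most $7/4$, with equality at $u=q$, for any fixed number of separately tested constraints. The cost vanishes if the guarantee is needed at only one prescribed high confidence level. Deterministic reward-independent schedules with $d$ security tests need $K(u+dq)/4$ pulls. The upper bounds hold for all thresholds, and the matching lower bounds hold at thresholds $1/2$.

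## 1 INTRODUCTION

A prompt for a language model should perform its task well and resist injected instructions. Anonymous (2027) model the choice of such a prompt as fixed-budget best-feasible identification, with clean pulls that measure quality and attacked pulls that measure security. Their GF-CSR algorithm interleaves the two types according to a predetermined schedule. Their Theorem 1 shows that it succeeds when the best prompt clears each threshold by one confidence radius, and each competitor either misses a threshold by one radius or trails in quality by two.

This leaves open how much of the budget is forced by partial observation. The natural guess is that two types of pull double the cost, and that $d+1$ types multiply it by $d+1$. Testing this guess requires upper and lower bounds with matching constants.

For large pools, the guess is correct for predetermined schedules and wrong in general. A short pilot usually shows which test will reject a competitor. The remaining difficulty is that the algorithm does not know the scale of the gaps. An observed violation may be the full reason to reject a prompt, or it may be negligible beside a quality gap. Guarding against both possibilities has an exact price. Our contributions, in the regime stated in the abstract, are the following.

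1. We give an algorithm, Pilot-Guided Screening (PGS), that delivers the guarantee of GF-CSR with $(1+o(1))K\max\{u,q+3u/4\}/4$ pulls. For $u=q$ this saves a factor of about $(32/7)\ln K$. PGS also removes $K$ from the confidence radii.
2. We prove a matching lower bound for all adaptive algorithms. We also determine the optimal budget under joint observation, which gives the sharp ratio $7/4$.
3. We determine the optimal budgets for predetermined schedules and for a single confidence level. We further show that the logarithmic condition on the pool size cannot be dropped.

## 2 RELATED WORK

**Constrained identification.** Faizal & Nair (2022) study fixed-budget identification with jointly observed objectives. Cai & Kandasamy (2026) allow separate feasibility tests under fixed confidence, and reject each arm by whichever test is easier. Our pilot uses that idea, whose roots lie in the sequential designs of Chernoff (1959). Mukherjee & Moharir (2026) sample attributes separately under a fixed budget and bound the error exponent in terms of a hardness index. Such instance-dependent bounds can be better than ours when most competitors are easy. To our knowledge, no earlier work determines the constant that separates partial from joint observation.

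**Sharp constants without constraints.** Hassidim et al. (2020) find an $\epsilon$-best arm with asymptotically $K\ln(1/\delta)/(2\epsilon^2)$ samples. This corresponds to our term $Ku/4$. We borrow their observation that, in a large pool, almost the whole gap can be assigned to the estimation error of the best arm. The same effect appears in the elimination bounds of Imbens et al. (2025). Our last stage adapts median elimination and sequential halving (Even-Dar et al., 2006; Karnin et al., 2013).

**Lower bounds.** We use the truncated change of measure of Mannor & Tsitsiklis (2004). Carpentier & Locatelli (2016) and Degenne (2023) show that unknown gaps are costly relative to instance-dependent benchmarks, by comparing one reference instance with alternatives of different difficulty. We use that device too. The cost found here has a different source, since it disappears under joint observation.

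## 3 PROBLEM FORMULATION

**Prompts and objectives.** There are $K$ prompts and $m$ objectives with means $\mu_j(x)$. Objective 1 is quality, and objective $j\ge2$ has a threshold $\tau_j\in[0,1]$. A prompt is feasible if $\mu_j(x)\ge\tau_j$ for all $j\ge2$. The last $d$ objectives measure security, where $1\le d<m$.

A clean pull observes objectives $1,\dots,m-d$. Each security objective has its own type of attacked pull, which observes only that objective and cycles through $L$ attacks. Anonymous (2027) consider $d=1$. An algorithm with budget $B$ makes at most $B$ pulls on every run and returns a prompt $\widehat x$.

**Assumption 1 (Rewards).** *Rewards lie in $[0,1]$. Distinct pulls are independent, including pulls of different prompts. Coordinates of one pull may be dependent. A clean observation of objective $j$ at $x$ has mean $\mu_j(x)$. The means of successive observations of a security objective $j$ at $x$ have period $L$ and average $\mu_j(x)$.*

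**Separation.** Fix $u,q>0$. Put $n_j=u$ for clean objectives and $n_j=q$ for security objectives. Define the normalized quality and signed violations by

$$Q(x):=\sqrt{2u}\,\bigl(\mu_1(x)-\tfrac12\bigr),\qquad Y_j(x):=\sqrt{2n_j}\,\bigl(\tau_j-\mu_j(x)\bigr),\quad j\ge2. \tag{1}$$

For $z>0$, an instance is *$z$-separated* if some prompt $x^\star$ satisfies $\max_jY_j(x^\star)\le-z$ and every $x\ne x^\star$ satisfies

$$\max_jY_j(x)\ge z\qquad\text{or}\qquad Q(x)\le Q(x^\star)-2z. \tag{2}$$

Then $x^\star$ is the unique feasible prompt of highest quality.

**Target guarantee.** An algorithm is *$C$-valid at level $z$* if

$$\mathbb P(\widehat x\ne x^\star)\le Ce^{-z^2} \tag{3}$$

on every $z$-separated instance. It is *$C$-valid* if this holds for all $z>0$.

This is the form of the GF-CSR guarantee. Take $L=1$, so that there is no cycle bias, and let $u,q$ be the first-round clean and attacked counts. The radii are largest in that round. Substituting $z^2=\ln(2mK(K-1)/\delta)$ into Theorem 1 of Anonymous (2027) shows that GF-CSR is $2mK(K-1)$-valid. Their strict separation inequalities pass to ours by a limit in $z$. Under the Successive Rejects schedule (Audibert et al., 2010), these first-round counts require $B\approx(u+q)K\ln K$.

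## 4 OBSERVATION MODELS

We compare four settings. Each has an associated quantity $b$, which will be its optimal budget per prompt.

| Setting | Pulls | Levels required in (3) | $b$ |
|---|---|---|---|
| Adaptive | Prompt and type are chosen freely | All | $\frac14\max\{u,\ q+\frac34u\}$ |
| Joint | Each pull reveals all objectives | All | $\frac14\max\{u,q\}$ |
| Fixed schedule | Types are predetermined | All | $\frac14(u+dq)$ |
| Single level | Prompt and type are chosen freely | One known $z$ | $\frac14\max\{u,q\}$ |

In a fixed schedule, the type of the $t$-th pull of $x$ is a deterministic function of $(x,t)$. The choice of which prompt to pull may still be adaptive and randomized. GF-CSR belongs to this class.

## 5 THE PILOT-GUIDED SCREENING ALGORITHM

### 5.1 Sampling

Fix $\eta\in(0,1/20]$ and put $\kappa:=(1-2\eta)^{-2}$. Every batch size is rounded up to a multiple of $L$, and every estimate uses one fresh batch. The estimates of (1) are therefore unbiased.

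**Pilot.** Each prompt receives $\eta u$ clean pulls and $\eta q$ pulls of each attacked type. Let $V(x)$ be the largest of the resulting estimates of $Y_2(x),\dots,Y_m(x)$, and let $J(x)$ be a constraint attaining it.

**Main batch.** If $V(x)\le0$, or if $J(x)$ is a clean constraint, then $x$ receives $\kappa u/4$ clean pulls. Otherwise it receives $\kappa q/4$ pulls of constraint $J(x)$ and $3\kappa u/16$ clean pulls. Let $\widehat Q(x)$ be the new estimate of $Q(x)$. When $V(x)>0$, let $\widehat Y(x)$ be the new estimate of $Y_{J(x)}(x)$.

### 5.2 Elimination

**Cells.** Put $s_i:=(1+\eta)^i$. The prompts with $V(x)\le0$ form one cell, of index 0. Any other prompt has as its index the least $i\ge1$ such that

$$\max\{V(x),|\widehat Y(x)|\}\le s_i.$$

It is *consistent* if $|\widehat Y(x)-V(x)|\le\eta s_i$, and *inconsistent* otherwise. For each $i\ge1$, the consistent and inconsistent prompts of index $i$ form two separate cells.

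**Shortlist.** Define

$$t_i:=\left\lceil\frac{\eta K}{(i+1)^2}\right\rceil+\lceil16\eta^{-5}\rceil. \tag{4}$$

From each cell of index $i$, keep the $t_i$ prompts with largest $\widehat Q$, or the whole cell if it is smaller. Ties are broken by prompt number throughout.

**Halving.** In round $r=0,1,\dots$, each survivor receives $(3/2)^ru$ clean pulls and $(3/2)^rq$ pulls of each attacked type. Empirically feasible prompts are ranked first, in decreasing order of estimated quality, and the others follow. The top half, rounded up, survives. The algorithm stops when one prompt remains and returns it.

## 6 THEORY: MATCHING BUDGET BOUNDS

Both theorems are under Assumption 1. Their proofs are in Appendices A and B.

**Theorem 1 (Achievable budgets).** *For every $\varepsilon\in(0,1)$, $m$ and $L$, there is a constant $C_0$ with the following property. Suppose that $\min\{u,q\}\ge C_0$ and $K\ge C_0\ln(u+q)$. For any thresholds, each setting in Section 4 has an algorithm that is $C_0$-valid at the required levels and has budget*

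$$B\le(1+\varepsilon)Kb.$$

*In the adaptive setting, PGS with a suitable $\eta$ is such an algorithm.*

**Theorem 2 (Necessary budgets).** *Let all thresholds equal $1/2$. For every $\varepsilon\in(0,1)$, there is a constant $C_1$ with the following property. Suppose that $C\ge1$, $K\ge C_1$ and $\min\{u,q\}\ge C_1(1+\ln C)$. In the single-level setting, suppose also that $C_1(1+\ln C)\le z^2\le\min\{u,q\}/C_1$. In each setting, every algorithm that is $C$-valid at the required levels has budget*

$$B\ge(1-\varepsilon)Kb.$$

Theorem 2 permits the prefactor $C=2mK(K-1)$ of GF-CSR when $u,q\gg\ln(mK)$. The ratio of the adaptive budget to the joint budget is asymptotically

$$\frac{\max\{u,\ q+3u/4\}}{\max\{u,q\}}\le\frac74 .$$

It equals $7/4$ at $u=q$, equals 1 when $u\ge4q$, and does not depend on $d$. At $u=q$, the joint, single-level, adaptive and fixed-schedule budgets are in the proportion

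$$1\ :\ 1\ :\ \tfrac74\ :\ d+1.$$

The constant has a short explanation. Suppose that all prompts look alike and slightly insecure. One of them might be secure by an equally small margin, and excluding this takes $q/4$ attacked pulls per prompt. One might instead be far better in both security and quality. Those attacked pulls supply only a quarter of the evidence needed against this second possibility, and the rest takes $3u/16$ clean pulls.

The pool-size condition in Theorem 1 is necessary up to its constant.

**Proposition 1 (Small pools).** *Let all thresholds equal $1/2$. For every $\varepsilon\in(0,1)$ there is a constant $C_2$ such that, if $C\ge1$, $K\ge C_2$ and $\min\{u,q\}\ge C_2^K(1+\ln C)$, then every $C$-valid algorithm has $B\ge(1-\varepsilon)Kq$. This holds even under joint observation.*

## 7 CONCLUSION

For large pools, the budget behind the GF-CSR guarantee can be reduced by a factor of order $\ln K$. The resulting constant is optimal among guarantees that hold for all thresholds. Partial observation accounts for a factor of at most $7/4$, whereas a deterministic reward-independent schedule can cost a factor of $d+1$. These are worst-case asymptotic statements, and the constants in PGS are not tuned for small experiments. We have not determined the optimal budget for randomized reward-independent schedules, or in the transition regime $K\asymp\ln(u+q)$.

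## A PROOF OF THEOREM 1

Fix a $z$-separated instance. We may assume $z\ge z_0$ for a large constant $z_0=z_0(\eta,m)$, since (3) is trivial for smaller $z$ once $C_0\ge e^{z_0^2}$. Let $k\ge2$ be the integer with $s_k\le z<s_{k+1}$.

By Hoeffding's inequality, a normalized estimate based on at least $an_j$ observations exceeds its mean by $s$ or more with probability at most

$$e^{-as^2}. \tag{5}$$

The same bound holds for the lower tail. Both hold conditionally on earlier batches.

### A.1 Few prompts are estimated badly

Call a prompt an *$i$-outlier* if one of its pilot constraint estimates, or $\widehat Y$, or $\widehat Q$, has error greater than $\eta^2s_i/2$. Let $\mathcal G$ be the event that, for every $i\ge k$, there are fewer than $t_i$ $i$-outliers.

**Lemma 1.** $\mathbb P(\mathcal G^c)\le e^{-z^2}$.

*Proof.* Put $\gamma=\eta^5/4$. A prompt has at most $m+1$ such estimates, and each satisfies (5) with $a=\eta$. It is therefore an $i$-outlier with probability at most $p_i=2(m+1)e^{-\gamma s_i^2}$.

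These events are independent across prompts, because the main batch of a prompt depends only on its own pilot. The probability of at least $t_i$ outliers is thus at most $(eKp_i/t_i)^{t_i}$. For large $z_0$ and every $i\ge k$,

$$\frac{eKp_i}{t_i}\le\frac{2e(m+1)(i+1)^2}{\eta}\,e^{-\gamma s_i^2}\le e^{-\gamma s_i^2/2}.$$

Since $t_i\ge4/\gamma$, we obtain $\mathbb P(\mathcal G^c)\le\sum_{i\ge k}e^{-2s_i^2}$. This is at most $e^{-z^2}$ for large $z_0$, because $s_i$ grows geometrically and $2s_k^2>1.8z^2$. ∎

### A.2 The shortlist contains the best prompt

**Lemma 2.** *The shortlist omits $x^\star$ with probability at most $3e^{-z^2}$.*

*Proof.* Write $V,\widehat Y,J$ for the values at $x^\star$, and define

$$\mathcal D:=\{\widehat Q(x^\star)\le Q(x^\star)-(2-\eta)z\}.$$

We claim that, on $\mathcal G$, omitting $x^\star$ implies one of the following events:

- **(a)** $V\le0$ and $\mathcal D$ holds.
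- **(b)** $V>0$, $\widehat Y\ge-\eta z$, and $\mathcal D$ holds.
- **(c)** $V>0$ and $\widehat Y\ge(1-3\eta)z$.

Let $i$ be the index of the cell of $x^\star$. Since $x^\star$ is omitted, this cell contains $t_i$ competitors $y$ with $\widehat Q(y)\ge\widehat Q(x^\star)$.

*Inconsistent cell.* Each member has two estimates of the same quantity that differ by more than $\eta s_i$. One of them has error greater than $\eta s_i/2$. If $s_i\ge\eta z$, every member is a $\max\{i,k\}$-outlier. This contradicts $\mathcal G$, since $t_i\ge t_{\max\{i,k\}}$. Hence $s_i<\eta z$, which gives $i<k$ and $\widehat Y\ge-s_i\ge-\eta z$.

*Consistent cell.* Here $\widehat Y\ge V-\eta s_i>-\eta s_i$. If $i<k$, this gives $\widehat Y\ge-\eta z$. If $i\ge k$, minimality of $i$ gives $\max\{V,|\widehat Y|\}>(1-\eta)s_i$. As $\widehat Y>-\eta s_i$, either $V$ or $\widehat Y$ exceeds $(1-\eta)s_i$. In both cases,

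$$\widehat Y\ge(1-2\eta)s_i\ge\frac{1-2\eta}{1+\eta}\,z\ge(1-3\eta)z,$$

so (c) holds.

To finish the claim, we show that $\mathcal D$ holds whenever $i<k$, including $i=0$. Since $t_i\ge t_k$, one of the $t_i$ competitors $y$ is not a $k$-outlier. It satisfies

$$\max_jY_j(y)\le V(y)+\frac{\eta^2z}{2}\le\frac z{1+\eta}+\frac{\eta^2z}{2}<z.$$

By (2), $Q(y)\le Q(x^\star)-2z$. Therefore $\widehat Q(x^\star)\le\widehat Q(y)\le Q(x^\star)-(2-\eta)z$, as required.

Now condition on the pilot, and recall that $Y_J(x^\star)\le-z$. By (5), event (c) has probability at most $\exp(-\kappa(2-3\eta)^2z^2/4)\le e^{-z^2}$.

When the main batch has $\kappa u/4$ clean pulls, (5) also gives $\mathbb P(\mathcal D)\le e^{-z^2}$. This covers (a), and it covers (b) when $J$ is clean. When $J$ is a security constraint, the two deviations in (b) come from independent pulls. Their joint probability is at most

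$$\exp\!\left(-\kappa z^2\left[\frac{(1-\eta)^2}{4}+\frac{3(2-\eta)^2}{16}\right]\right)\le e^{-\kappa(1-\eta)^2z^2}\le e^{-z^2}.$$

Given the pilot, at most two of the three events are possible. Adding the bound of Lemma 1 completes the proof. ∎

### A.3 Halving and the total budget

Suppose that $x^\star$ enters halving round $r$. Call a survivor *inaccurate* if one of its estimates in that round has error at least $z$. By (5), this has probability at most $\pi_r=2m\exp(-(3/2)^rz^2)$.

By separation, an accurate $x^\star$ is empirically feasible and outranks every accurate competitor. It can thus be eliminated only if it is inaccurate or at least half the survivors are. By Markov's inequality, this has probability at most $3\pi_r$. For $z^2\ge2$, the inequality $(3/2)^r\ge1+r/2$ gives $\sum_r3\pi_r\le12me^{-z^2}$. With Lemma 2, the total error is at most $(12m+3)e^{-z^2}$.

All normalized estimates have magnitude at most $\sqrt{2\max\{u,q\}}$, so there are $O_\eta(\ln(u+q))$ possible cells. By (4), the shortlist size satisfies

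$$K_0\le4\eta K+O_\eta(\ln(u+q))\le5\eta K$$

on every run, once $C_0$ is large.

Write $n=u+dq$, and take $C_0\ge L/\eta$. Rounding then at most doubles any batch. The three stages have the following costs.

- The pilot uses at most $2\eta Kn$ pulls.
- The main batches use at most $K(\kappa b+\eta n)$ pulls.
- Halving round $r$, if it occurs, has $\lceil K_0/2^r\rceil\le2K_0/2^r$ survivors. Halving therefore uses at most $4K_0n\sum_r(3/4)^r\le80\eta Kn$ pulls.

Since $n\le4mb$, the budget is at most $(\kappa+332m\eta)Kb$. Choosing $\eta$ small proves the adaptive case.

### A.4 The other three settings

**Fixed schedule.** In the main batch, give every prompt $\kappa u/4$ clean pulls and $\kappa q/4$ pulls of each attacked type. Use a fixed order of types within each stage. All prompts then follow the same predetermined sequence until they are eliminated.

**Joint observation.** Use $\kappa\max\{u,q\}/4$ joint pulls in the main batch. Replace all other pulls by joint pulls and discard the unneeded coordinates.

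In both variants, $\widehat Q$ always uses at least $\kappa u/4$ observations. Event (b) is then bounded by $\mathbb P(\mathcal D)\le e^{-z^2}$, which needs no independence between coordinates. The rest of the proof is unchanged, with the corresponding value of $b$.

**Single level.** Here $z$, and hence $k$, is known. After the pilot, form two groups.

- A prompt with $V(x)\le(1-\eta)z$ receives $\kappa u/4$ clean pulls. Keep the $t_k$ such prompts with largest $\widehat Q$.
- Any other prompt receives $\kappa n_{J(x)}/4$ observations of constraint $J(x)$. Keep the $t_k$ such prompts with smallest $\widehat Y$.

Lemma 1 still applies. On $\mathcal G$, if $x^\star$ is omitted, some competitor $y$ kept from its group is not a $k$-outlier. In the first group, $\max_jY_j(y)<z$, so $\mathcal D$ holds as before. In the second group,

$$\widehat Y(x^\star)\ge\widehat Y(y)\ge V(y)-\eta^2z\ge(1-2\eta)z.$$

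Each event has conditional probability at most $e^{-z^2}$ by (5). Section A.3 now applies with $b=\max\{u,q\}/4$. ∎

## B PROOFS OF THE LOWER BOUNDS

Fix a small $\eta\in(0,1/20]$, assume $K\ge1/\eta$, and put

$$Z^2:=12\eta^{-3}(1+\ln C),\qquad\theta:=\frac{1-4\eta}{(1+\eta)^2}.$$

All instances below have independent Bernoulli coordinates, and all attacks in a suite have the same mean. We specify the means through (1). Constraints that are not mentioned have reward identically 1.

For large $C_1$ or $C_2$, the hypotheses place all specified means in $[1/2-\eta,1/2+\eta]$ and give the unmentioned constraints the required margins. A reference instance need not contain a feasible prompt, since we use only its distribution of runs.

### B.1 Evidence needed to reject a prompt

**Lemma 3.** *Let a reference instance and an alternative differ in at most two objectives of one prompt $x$, by normalized amounts $\Delta_j$. Suppose that the changed means lie in $[1/2-\eta,1/2+\eta]$ in both instances. Suppose also that the alternative is $z$-separated with best prompt $x$, where $z\ge Z$, and that the algorithm is $C$-valid at level $z$. Let $N_j$ count the observations of objective $j$ at $x$. Under the reference law $\mathbb P_0$,*

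$$\mathbb P_0\Bigl(\widehat x\ne x,\ \ \sum_jN_j\Delta_j^2/n_j\le(1-4\eta)z^2\Bigr)\le\eta. \tag{6}$$

*Proof.* Let $p,p'$ be the reference and alternative means of a changed objective, so that $2(p-p')^2=\Delta_j^2/n_j$. Under $\mathbb P_0$, the log-likelihood ratio of one observation has mean

$$\mathrm{kl}(p,p')\le\frac{2(p-p')^2}{1-4\eta^2}\le(1+\eta)\frac{\Delta_j^2}{n_j}.$$

Its variance is

$$p(1-p)(\operatorname{logit}p-\operatorname{logit}p')^2\le\frac{4(p-p')^2}{(1-4\eta^2)^2}\le\frac{3\Delta_j^2}{n_j}.$$

On the event in (6), $N_j\le z^2n_j/\Delta_j^2$. By Kolmogorov's maximal inequality, some centered partial sum up to that index exceeds $\eta z^2$ with probability at most $3/(\eta^2z^2)$. There are at most two such exceptional events. Outside them, on the event in (6), the log-likelihood ratio of the whole run is at most

$$(1+\eta)(1-4\eta)z^2+2\eta z^2\le(1-\eta)z^2.$$

Under the alternative, $\widehat x\ne x$ has probability at most $Ce^{-z^2}$. Changing measure bounds the probability in (6) by $6/(\eta^2z^2)+Ce^{-\eta z^2}\le\eta$. ∎

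We apply the lemma as follows. For one reference instance, give each prompt $x$ at most two alternatives. Suppose that their evidence inequalities $\sum_jN_j\Delta_j^2/n_j>(1-4\eta)z^2$ together force at least $b'$ pulls of $x$. Taking expectations under the reference gives

$$B\ge b'\sum_x\bigl(\mathbb P_0(\widehat x\ne x)-2\eta\bigr)=b'(K-1-2\eta K)\ge(1-3\eta)Kb'. \tag{7}$$

### B.2 Proof of Theorem 2

**One defect per prompt.** Take $z=Z$, or the prescribed level in the single-level setting. Start with $Q=0$ and $Y_j=-z$ for every security objective. Give each prompt one defect, either by lowering $Q$ to $-2z$ or by raising one security value $Y_j$ to $z$. This is the reference instance.

The alternative for $x$ removes its defect. It is $z$-separated with best prompt $x$. If $j$ is the defective objective, then $\Delta_j=2z$, and the evidence inequality is

$$N_j>(1-4\eta)\,n_j/4. \tag{8}$$

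**Joint and single-level settings.** Give every prompt a defect with $n_j=\max\{u,q\}$. A pull supplies at most one observation of that objective. Hence (7) holds with $b'=(1-4\eta)\max\{u,q\}/4$.

**Fixed schedules.** Put $b'=(1-4\eta)(u+dq)/4$, and consider the first $\lfloor b'\rfloor$ scheduled pulls of $x$. Either at most $(1-4\eta)u/4$ are clean, or some attacked type occurs at most $(1-4\eta)q/4$ times. Give $x$ the corresponding defect. Then (8) forces more than $\lfloor b'\rfloor$ pulls of $x$, so (7) holds with this $b'$.

**Adaptive setting.** If $q\le u/4$, then $b=u/4$, and (8) with quality defects suffices. Assume now that $q>u/4$. In the reference instance, let every prompt have $Q=0$ and $Y_m=Z$. Give $x$ two alternatives.

1. Set $Y_m(x)=-Z$. This instance is $Z$-separated, because every competitor has violation $Z$.
2. Set $Y_m(x)=-Z/\eta$ and $Q(x)=2Z/\eta$. This instance is $(Z/\eta)$-separated, because every competitor trails in quality by $2Z/\eta$.

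The two evidence inequalities are

$$\frac{4N_m}{q}>1-4\eta,\qquad\frac{4N_1}{u}+\frac{(1+\eta)^2N_m}{q}>1-4\eta.$$

They imply $N_m\ge\theta q/4$ and $N_1+uN_m/(4q)\ge\theta u/4$. Under partial observation, $N_1$ and $N_m$ count different pulls. The number of pulls of $x$ is therefore at least

$$N_1+N_m=\Bigl(N_1+\frac{u}{4q}N_m\Bigr)+\Bigl(1-\frac u{4q}\Bigr)N_m\ge\theta\Bigl(\frac q4+\frac{3u}{16}\Bigr).$$

Thus (7) holds with $b'=\theta b$.

In all four settings, $B\ge(1-3\eta)\theta Kb$. Choosing $\eta$ small completes the proof. ∎

### B.3 Proof of Proposition 1

Number the prompts $1,\dots,K$, and put $\zeta_i=Z\eta^{-i}$. In the reference instance, let $Q(x)=3\zeta_x$ and $Y_m(x)=\zeta_{x-1}$. For large $C_2$, the hypothesis gives $3\zeta_K\le\eta\sqrt{2\min\{u,q\}}$, so all means are in the required range.

The alternative for $x$ sets $Y_m(x)=-\zeta_x$. Each $y>x$ has violation at least $\zeta_x$. Each $y<x$ trails $x$ in quality by at least $3(1-\eta)\zeta_x\ge2\zeta_x$. The alternative is therefore $\zeta_x$-separated with best prompt $x$.

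Here $\Delta_m=(1+\eta)\zeta_x$, so the evidence inequality is $N_m>\theta q$. By (7), $B\ge(1-3\eta)\theta Kq$ under either partial or joint observation. Choosing $\eta$ small proves the claim. ∎
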